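\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\neig}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\val}{\mathtt{val}}
\newcommand{\Pot}{\mathrm{Pot}}
\newcommand{\St}{\mathrm{St}}
\DeclareMathOperator{\midr}{mid}

\title{Nash Bargaining from Worst-Case Optimal Strategies\\ in Binary Mean-Payoff Bidding Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a {\em bidding game}, two agents move a token on a graph, and an auction decides which of them makes each move. We study mean-payoff objectives when each agent knows only its own rewards and insists on the payoff that it can guarantee against an adversary. Almagor, Avni, and Ewaied analyzed the play that the known optimal strategies generate against each other, and asked for strategies that adapt to the competitor.

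We show that the known strategies can lose an arbitrarily large factor compared with a jointly planned path. We then construct a deterministic adaptive strategy that keeps one account per vertex and always bids its indifference price. In every strongly-connected game, it guarantees the exact zero-sum value against every competitor. If the out-degree is at most two and both agents follow it, each with its own rewards, then the payoffs converge to the {\em Nash bargaining solution}, with the zero-sum values as the disagreement point and the initial budgets as the bargaining powers. The payoffs are therefore Pareto-optimal, and for rational budgets they are computable in polynomial time.

The result extends to poorman and taxman bidding, with an arbitrarily small loss in the guarantee. If the auction lets agents quote a price for every successor, it extends to arbitrary out-degree, and to any number of agents provided that they can all exceed their guarantees together.
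\end{abstract}

An agent that knows nothing about its competitor can protect itself by treating the competitor as an adversary. When two such agents meet, both are protected, but they may miss outcomes that both prefer. {\em We ask whether a rule of play that is optimal against an adversary can also be efficient when the competitor follows the same rule for a different objective.}

We study this question in {\em bidding games}~\cite{LLPSU99}. Two players share one unit of scrip money and move a token on a directed graph. In each turn both submit a bid, and the higher bidder pays her bid to the other player and chooses the next vertex. Each player has her own reward in every vertex, and her {\em mean payoff} is the long-run average of these rewards. In a strongly-connected graph, the best payoff that a player can guarantee, her {\em value}, is the same for all positive budgets~\cite{AHC19}.

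Almagor, Avni, and Ewaied~\cite{AAE26} initiated the study of the play that is {\em generated} when each player follows a strategy built for her own zero-sum game. They consider the $\epsilon$-optimal {\em block} strategy of~\cite{AHC19} and {\em budget} strategy of~\cite{AJZ21}. They prove that the generated path is ultimately periodic for block strategies in {\em recurrent} games, which are trees whose leaves point to the root, and for budget strategies in such trees of depth one. They close by asking for strategies that adapt online to the competitor. The following example shows what adaptation could gain.

\begin{example}\label{ex:intro}
The root of a recurrent game has children $a$ and $b$. The children of $a$ are the leaves $\ell_1,\ell_2$, and those of $b$ are the leaves $\ell_3,\ell_4$. Only the leaves carry rewards.
\[
\begin{array}{l|cccc}
 & \ell_1&\ell_2&\ell_3&\ell_4\\ \hline
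\text{rewards} & (12,0)&(0,12)&(9,9)&(0,0)\\
\text{mean payoffs of the cycle} & (4,0)&(0,4)&(3,3)&(0,0)
\end{array}
\]
Each player has value $7/4$. Against an adversary, $a$ is worth $2$ per turn and $b$ is worth $3/2$. So for small $\epsilon$, the block and budget strategies of both players move from the root to $a$. The players then compete for $\ell_1$ and $\ell_2$ forever, and neither obtains more than $9/4+\epsilon$. The leaf $\ell_3$, which would give $3$ to each of them, is never visited.

The strategies that we construct guarantee $7/4$ against every competitor. When they play each other with equal budgets, the payoffs are $(3,3)$.
\end{example}

\noindent{\bf Motivation.}
Two applications discussed in~\cite{AAE26} call for efficiency. In {\em fair allocation}, a bidding game is a mechanism without real money~\cite{MKT18}. The value is the share to which a participant is entitled, and a good mechanism should also distribute whatever remains above these shares. In {\em auction-based scheduling}~\cite{AMS24}, policies for different objectives are built separately and are composed by letting them bid. This makes the design modular, and one would like to know how much performance it costs compared with central planning.

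\smallskip
\noindent{\bf Our results.}
We first show that the loss in Ex.~\ref{ex:intro} can be an arbitrarily large factor. This holds for all nearly optimal strategies whose moves are fixed in advance, however they bid (Prop.~\ref{prop:fixed}).

We then construct the {\em account strategy}. A player who follows it records, at each vertex, what she earned the last time that the token left that vertex. She adds these records to her valuations of the successors and bids the price at which she is indifferent between her best and her worst successor. We prove the following.
\begin{itemize}
\item In every strongly-connected game, the account strategy guarantees the exact value with any positive budget (Thm.~\ref{thm:optimal}).
\item In every strongly-connected {\em binary} game, that is, one of out-degree at most two, the average rewards generated by two account strategies converge to the Nash bargaining solution (Thm.~\ref{thm:main}). When both players can gain, this is the pair $(x_1,x_2)$ that maximizes
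\[
(x_1-\val_1)^{B^0_1}\,(x_2-\val_2)^{B^0_2}
\]
among all achievable pairs above the values $\val_1,\val_2$, where $B^0_1,B^0_2$ are the initial budgets.
\end{itemize}
Thus no centrally planned path is better for one player without being worse for the other. The payoffs are computable in polynomial time for rational budgets (Cor.~\ref{cor:ptime}). Convergence resumes if one agent is replaced during the play, without notice to the other (Cor.~\ref{cor:replace}). The pair of strategies is not always a Nash equilibrium, and we show that no efficient rule with these guarantees can be (Prop.~\ref{prop:ne}).

Finally, we treat other auctions. On binary graphs, the results hold for poorman and taxman bidding, with guarantees arbitrarily close to the values (Thm.~\ref{thm:taxman}). For arbitrary out-degree we use an auction in which a player quotes a price for each successor. It coincides with the usual auction at binary choices, and it also accommodates more than two players (Thm.~\ref{thm:menu}).

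\smallskip
\noindent{\bf What the agents share.}
A bid is a real number. Two agents who agree on a code can therefore send each other their rewards, compute a joint plan, and follow it until someone deviates. So the mere existence of efficient optimal strategies is easy, and it is not our claim. Like the results of~\cite{AAE26}, our theorem concerns the dynamics of a specific bidding rule. The account strategy decodes no messages, holds no model of the competitor, and has no punishment mode. It applies the same formula against an adversary and against a copy of itself. The two copies have in common the graph, the turn counter, and the numerical constants of the rule.

\smallskip
\noindent{\bf Related work.}
The closest efficiency result is due to Meir, Kalai, and Tennenholtz~\cite{MKT18}. They show that finite-duration binary bidding games have a Pareto-efficient subgame-perfect equilibrium, and that their efficiency theorem fails for larger out-degree. Their equilibrium is computed from the utilities of both players. Decoupled planning for qualitative objectives is studied in~\cite{AMS24,AH+26}. Equilibria of auctions among learning agents that control a common process are studied in~\cite{CK+20,SM26}. There, payments are charged against the agents' utilities, whereas our players spend a finite budget that has no utility. Uncoupled learning of efficient outcomes in normal-form games is studied in~\cite{MYP14}.

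Several ingredients of our construction have precedents. Bidding half the difference between two valuations goes back to~\cite{LLPSU99}, and potentials and virtual energy are used in~\cite{AHC19}. Passing earnings backwards along a path resembles Holland's bucket brigade~\cite{Hol85}. Separately updated value functions that add up to a jointly optimal one appear in Q-decomposition~\cite{RZ03} and, with side payments, in Coco-Q~\cite{SHLG13}. Exploration through optimistic values is the idea behind real-time search~\cite{Kor90}, and bonuses for neglected choices appear in~\cite{Sut90}. Dividing by the average utility is the proportional-fair rule~\cite{KW04}, which is used for bid pacing in~\cite{GPK21}. Our contribution is to show that the first-price auction carries out the joint optimization by itself, and that the required optimism can be paid for from a finite budget, whatever the competitor does.

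\section{Preliminaries}

A {\em game} is a tuple $\G=\langle V,E,w_1,w_2\rangle$, where $\langle V,E\rangle$ is a strongly-connected directed graph with $n$ vertices and $w_i:V\to\Q$ gives the weights (rewards) of Player~$i$. The set of successors of $v$ is $\neig(v)$. The game is {\em binary} if $|\neig(v)|\le2$ for all $v$.

We assume that there are no self-loops, so $n\ge2$. This loses no generality. A vertex with a self-loop can be replaced by two copies that point to each other and keep the other outgoing edges, with the incoming edges directed to the first copy. The players can simulate the new graph while playing on the original one.

Turns are numbered $t=1,2,\ldots$. At the start of turn $t$, the token is on $v_t$ and Player~$i$ has budget $B_{i,t}$. The initial budgets $B^0_i=B_{i,1}$ are positive and sum to $1$. Each player names a successor of $v_t$ and a bid of at most her budget. The higher bidder pays her bid to the other player, and her successor becomes $v_{t+1}$. This is {\em Richman bidding}. Ties may be broken in any way. A {\em strategy} chooses the action as a function of the past vertices and budgets, so losing bids need not be observed. The {\em payoff} of Player~$i$ is $\liminf_{T\to\infty}\frac1T\sum_{t\le T}w_i(v_t)$. We omit the index $i$ when we discuss a single player.

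\paragraph*{Values and gains}
For a function $q$ on a finite set, let $\midr q=\frac12(\max q+\min q)$.

\begin{theorem}[\cite{AHC19}; see also {\cite[Sec.~4]{AHZ19}}]\label{thm:value}
For every $w:V\to\Q$ there are a number $\val$ and a function $\Pot:V\to\Q$ such that
\begin{equation}\label{eq:pot}
\Pot(v)=w(v)-\val+\midr\big(\Pot|_{\neig(v)}\big)\qquad\text{for all }v\in V.
\end{equation}
For all positive initial budgets and every $\epsilon>0$, a player with weights $w$ can guarantee a payoff of at least $\val-\epsilon$, and her competitor can hold her payoff to at most $\val+\epsilon$.
\end{theorem}

A strategy is {\em $\epsilon$-optimal} if it guarantees $\val-\epsilon$, and {\em optimal} if it guarantees $\val$. In a binary game, \eqref{eq:pot} is a linear system, and $\val$ is the mean payoff of the uniform random walk.

\begin{definition}{\bf (Gains).}
The {\em gain} of an edge $(v,u)$ is
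\[
c(v,u)=\frac{w(v)-\val+\Pot(u)-\Pot(v)}{\St},
\]
where $\St$ is the largest absolute value of the numerator over all edges. If all the numerators vanish, we set $\St=1$ and call the player {\em indifferent}.
\end{definition}

We have $|c|\le1$, and $\midr c(v,\cdot)=0$ for every $v$ by~\eqref{eq:pot}. Along a play, write $c_t=c(v_t,v_{t+1})$ and $S_T=\sum_{t\le T}c_t$. Then
\begin{equation}\label{eq:tele}
\sum_{t\le T}w(v_t)=T\cdot\val+\St\cdot S_T+\Pot(v_1)-\Pot(v_{T+1}).
\end{equation}

\paragraph*{The Nash point}
Let $\F\subseteq\R^2$ be the convex hull of the pairs of mean weights of simple cycles. A path of length $T$ decomposes into simple cycles and fewer than $n$ further edges, so its pair of average weights lies within $O(1/T)$ of $\F$. Hence the payoffs of every play are bounded, in both coordinates, by a point of $\F$. A pair of payoffs is {\em Pareto-optimal} if no different point of $\F$ is at least as large in both coordinates.

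Let $P\subseteq[-1,1]^2$ be the image of $\F$ under $x_i\mapsto(x_i-\val_i)/\St_i$. It is the convex hull of the pairs of mean gains of simple cycles. Let $I$ be the set of players who are not indifferent. For $i\notin I$, the $i$-th coordinate vanishes on $P$. We call the game {\em essential} if some $y\in P$ has $y_i>0$ for all $i\in I$.

\begin{definition}\label{def:nash}{\bf (Nash point~\cite{Nas50,Kal77}).}
Fix bargaining powers $\theta_1,\theta_2>0$. If the game is essential, let $y^*$ maximize $\sum_{i\in I}\theta_i\log y_i$ over the points of $P$ at which this sum is defined. Otherwise let $y^*=0$. The {\em Nash point} is the pair with coordinates $\val_i+\St_i\cdot y^*_i$.
\end{definition}

In an essential game, $y^*$ exists by compactness and is unique by strict concavity, and the Nash point is Pareto-optimal. Differentiating along the segment from $y^*$ to $y$ gives
\begin{equation}\label{eq:foc}
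\sum_{i\in I}\theta_i\Big(\frac{y_i}{y_i^*}-1\Big)\le0\qquad\text{for all }y\in P.
\end{equation}
In the remaining games there is nothing to bargain over.

\begin{lemma}\label{lem:inessential}
If the game is not essential, then $P$ contains no non-negative point other than $0$.
\end{lemma}
\begin{proof}
We first show that a player with no cycle of positive gain is indifferent. Let $H(v)$ be the largest total gain of a finite, possibly empty, path from $v$. It is finite, and $H(v)\ge c(v,u)+H(u)$ on every edge. If $v$ minimizes $H$, then $c(v,\cdot)\le0$. Since $\midr c(v,\cdot)=0$, we get $c(v,\cdot)=0$, and so all successors of $v$ also minimize $H$. By strong connectivity, all gains vanish.

Hence a game with $|I|\le1$ is essential. Suppose that $|I|=2$ and that $y\in P$ is non-negative with, say, $y_1>0$. Mixing $y$ with a small amount of a cycle of positive gain for Player~$2$ gives a point with two positive coordinates. So this game is essential too.
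\end{proof}

\section{The Generated Play for Strategies with Fixed Moves}

A strategy has {\em fixed moves} if the successor that it names depends only on the current vertex. Its bids may depend on the whole history. The block and budget strategies are of this kind.

\begin{proposition}\label{prop:fixed}
For every rational $\delta\in(0,1)$ there is a binary recurrent game with non-negative weights in which some cycle gives both players payoff $1$, but for $\epsilon<\delta/4$, any two $\epsilon$-optimal strategies with fixed moves generate the payoffs $(\delta,\delta)$.
\end{proposition}
\begin{proof}
Choose $d$ with $2^{1-d}\le\delta/2$, and take the complete binary tree of depth $d$ with edges from the leaves to the root. Both players have the same weights. Every leaf of the left subtree has weight $\delta(d+1)$, one leaf of the right subtree has weight $d+1$, and all other weights are $0$. The value is $(\delta+2^{1-d})/2$.

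Deleting the left subtree leaves a game of value $2^{1-d}$, which is smaller by at least $\delta/4$. A strategy that always names the right child of the root is also a strategy in this smaller game. By Thm.~\ref{thm:value}, it is not $\epsilon$-optimal in the original game. So both strategies name the left child, and both payoffs are $\delta$.
\end{proof}

\section{Analyzing the Play Generated by Two Account Strategies}\label{sec:account}

We define the account strategy, prove that it is optimal in every game, and then determine the payoffs that two account strategies generate in a binary game.

\subsection{The account strategy}

The player chooses a {\em stake} $\theta\in(0,B^0]$. By default, it is her initial budget. The strategy uses three decreasing sequences,
\[
\rho_t=t^{-1/8},\qquad \eta_t=t^{-3/8},\qquad \mu_t=\frac{\rho_t}{30\,n\,t}.
\]
The first scales a bonus, the second is a discount rate, and the third is the unit in which money is counted in turn $t$. The strategy stores a {\em virtual energy} $e_t$ and an {\em account} $m_t(v)$ for every vertex $v$. Initially $e_1=1$ and $m_1\equiv0$.

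\smallskip
\noindent{\bf Action.}
The {\em normalization} in turn $t$ is $\lambda_t=\theta t/e_t$. The {\em valuation} of a successor $u\in\neig(v_t)$ is
\[
q_t(u)=\lambda_t\,c(v_t,u)+(1-\eta_t)\,m_t(u).
\]
The player names a successor that maximizes $q_t$, and she bids $\frac12\mu_t(\max q_t-\min q_t)$.

\smallskip
\noindent{\bf Update.}
Let $\tau_t=(B_{t+1}-B_t)/\mu_t$ be her income in turn $t$, which is negative if she pays. She sets
\[
e_{t+1}=\max\{e_t+c_t,\ (t+1)^{3/4}\},\qquad
m_{t+1}(v)=4\theta\rho_t+
\begin{cases}
q_t(v_{t+1})+\tau_t&\text{if }v=v_t,\\
m_t(v)&\text{otherwise.}
\end{cases}
\]

With empty accounts, the player acts as the known strategies do: she moves to a successor of maximal potential and bids a multiple of the difference of potentials. Suppose now that a bidding at $v$ ends better than she had to expect, because the competitor overpays or moves where she wanted to go. The excess is credited to $v$, which makes $v$ more attractive from its predecessors. The bonus $4\theta\rho_t$ gradually makes neglected vertices attractive as well.

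\subsection{The account strategy is optimal}

In this subsection the out-degree and the competitor are arbitrary. The only property of the auction that we need is the following.

\begin{lemma}\label{lem:security}
If $B_t\ge\mu_t(\max q_t-\midr q_t)$, then the action in turn $t$ is legal, and
\[
q_t(v_{t+1})+\tau_t\ge\midr q_t.
\]
\end{lemma}
\begin{proof}
The bid equals $\mu_t(\max q_t-\midr q_t)=\mu_t(\midr q_t-\min q_t)$. If the player wins, she pays this bid and obtains $\max q_t$. If she loses, she receives at least this bid and obtains at least $\min q_t$.
\end{proof}

Define the {\em reserve} as $\Psi_t=\sum_{v\ne v_t}m_t(v)$. The account of the current vertex is left out because its content has just been passed to the preceding vertex.

\begin{lemma}\label{lem:conserve}{\bf (Conservation).}
$\Psi_{t+1}-\Psi_t=\lambda_tc_t+\tau_t-\eta_t\,m_t(v_{t+1})+4(n-1)\theta\rho_t$.
\end{lemma}
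\begin{proof}
Since $v_{t+1}\neq v_t$, the sum loses the term $m_t(v_{t+1})$ and gains the term $q_t(v_{t+1})+\tau_t=\lambda_tc_t+(1-\eta_t)m_t(v_{t+1})+\tau_t$. Each of its $n-1$ terms then receives the bonus.
\end{proof}

Let $r_t=e_{t+1}-e_t-c_t\ge0$ be the amount by which the virtual energy is raised to meet its floor, and let $R_T=\sum_{t\le T}r_t$. Then
\begin{equation}\label{eq:energy}
e_{T+1}=1+S_T+R_T.
\end{equation}

\begin{lemma}\label{lem:energy}
For every $t$,
\begin{enumerate}
\item[(a)] $t^{3/4}\le e_t\le t$ and $|e_{t+1}-e_t|\le1$;
\item[(b)] $\lambda_t\le\theta t^{1/4}$ and $|\lambda_{t+1}-\lambda_t|\le2\theta t^{-1/2}$;
\item[(c)] $\log(e_{t+1}/e_t)\ge(c_t+r_t)/e_t-t^{-3/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item (a) follows by induction from $|c_t|\le1$ and $(t+1)^{3/4}\le t^{3/4}+1$. It gives the first bound in (b), and also
\[
|\lambda_{t+1}-\lambda_t|=\theta\,\frac{|e_t-t(e_{t+1}-e_t)|}{e_te_{t+1}}\le\frac{2\theta t}{t^{3/2}}.
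\]
For (c), note that $e_{t+1}\ge\max\{e_t-1,1\}\ge e_t/2$. Apply $\log(1+z)\ge z-z^2$, which is valid for $z\ge-1/2$, to $z=(e_{t+1}-e_t)/e_t$.
\end{proof}

The next lemma is the key to optimality. It says that the reserve is always covered by real money, and that the competitor pays for every raise of the virtual energy.

\begin{lemma}\label{lem:budget}
For every $t$, we have $m_t\ge0$, the action in turn $t$ is legal, and
\begin{equation}\label{eq:budget}
B_t\ \ge\ \mu_t\Psi_t+\frac{\theta}{30n}\Big(1+\sum_{s<t}\frac{\rho_sr_s}{e_s}\Big).
\end{equation}
\end{lemma}
\begin{proof}
We use induction on $t$. Assume that the actions before turn $t$ are legal and that $m_1,\ldots,m_t\ge0$. We have $B_t=B^0+\sum_{s<t}\mu_s\tau_s$. Substituting for $\tau_s$ from Lem.~\ref{lem:conserve}, and dropping the non-negative terms $\eta_sm_s(v_{s+1})$, gives
\begin{equation}\label{eq:three}
B_t\ge\theta+\sum_{s<t}\mu_s(\Psi_{s+1}-\Psi_s)-\frac{\theta}{30n}\sum_{s<t}\frac{\rho_sc_s}{e_s}-\frac{4n\theta}{30n}\sum_{s<t}s^{-5/4}.
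\end{equation}
The first sum is at least $\mu_t\Psi_t$, since $\mu_s$ decreases, $\Psi_s\ge0$, and $\Psi_1=0$. The third sum is at most $5$. For the second, Lem.~\ref{lem:energy}(c) gives
\[
\sum_{s<t}\frac{\rho_s(c_s+r_s)}{e_s}\le\sum_{s<t}\rho_s(\log e_{s+1}-\log e_s)+\sum_{s\ge1}s^{-13/8}.
\]
The last series is at most $3$. In the sum before it, each $\log e_s$ with $s\ge2$ has a non-negative coefficient, because $\rho_s$ decreases. Since $e_1=1$ and $e_s\le s$, that sum is at most $\sum_s\rho_s\log(1+1/s)\le\sum_s s^{-9/8}\le9$. Substituting into~\eqref{eq:three} yields
\[
B_t\ge\mu_t\Psi_t+\frac{\theta}{30n}\Big(30n-12-20n+\sum_{s<t}\frac{\rho_sr_s}{e_s}\Big).
\]
As $n\ge2$, this implies~\eqref{eq:budget}.

Next, $m_t\ge0$ gives $\midr q_t\ge\lambda_t\midr c(v_t,\cdot)=0$. Every successor $u$ differs from $v_t$, so $m_t(u)\le\Psi_t$. Also $\mu_t\lambda_t=\theta\rho_t/(30ne_t)\le\theta/(30n)$. Therefore
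\[
\mu_t(\max q_t-\midr q_t)\le\mu_t(\lambda_t+\Psi_t)\le B_t.
\]
By Lem.~\ref{lem:security}, the action in turn $t$ is legal and $q_t(v_{t+1})+\tau_t\ge0$. Hence $m_{t+1}\ge0$.
\end{proof}

\begin{theorem}\label{thm:optimal}
In every strongly-connected game and against every competitor, the account strategy with stake $\theta$ ensures
\[
-S_T\le R_T\le\frac{90n}{\theta}\,T^{7/8}\qquad\text{for all }T.
\]
In particular, it guarantees a payoff of at least $\val$.
\end{theorem}
\begin{proof}
Since $B_{T+1}\le1$, Lem.~\ref{lem:budget} gives $\sum_{s\le T}\rho_sr_s/e_s\le30n/\theta$. If $r_s>0$, then $e_s-1<(s+1)^{3/4}$. In that case $e_s\le3s^{3/4}$, and so $\rho_s/e_s\ge T^{-7/8}/3$. This proves the bound on $R_T$. The bound on $S_T$ follows from~\eqref{eq:energy} and $e_{T+1}\ge1$, and the guarantee follows from~\eqref{eq:tele}.
\end{proof}

\subsection{The generated payoffs form the Nash point}

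Now let the game be binary, and let Player~$i$ follow the account strategy for $w_i$ with stake $\theta_i$. Write
\[
\Theta=\sum_i\theta_i,\qquad M_t=\sum_i m_{i,t},\qquad C_t=\sum_i\lambda_{i,t}\,c_i.
\]
We call $M_t$ the {\em joint accounts} and $C_t$ the {\em joint gain}. The players compute neither of them.

\paragraph*{Proof overview.}
The auction selects the successor with the larger total valuation, and the payments cancel in the sum of the accounts. So the joint accounts undergo value iteration for the joint gain, one vertex at a time (Lem.~\ref{lem:auction}). The optimal values of this problem move as the normalizations change, but the bonus is larger than their movement. Hence the joint accounts stay above them, even at vertices that are not visited (Lem.~\ref{lem:optimism}).

By conservation, discounting removes $\eta_tM_t(v_{t+1})$ from the reserves in turn $t$. Since the joint accounts are so high, this is nearly the mean joint gain of the best cycle. The reserves never become negative, so the play must earn that much on average (Lem.~\ref{lem:welfare}). Finally, the normalizations form the gradient of the logarithm of the Nash product. Earning the best joint gain therefore drives the averages to its maximizer.

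\subsubsection{The biddings perform value iteration}

The next lemma is the only step of the convergence proof that uses the bound on the out-degree.

\begin{lemma}\label{lem:auction}
In every turn, $v_{t+1}$ maximizes $\sum_iq_{i,t}$ over $\neig(v_t)$, and $\sum_i\tau_{i,t}=0$. Consequently,
\begin{equation}\label{eq:joint}
M_{t+1}(v_t)=4\Theta\rho_t+\max_{u\in\neig(v_t)}\big[C_t(v_t,u)+(1-\eta_t)M_t(u)\big],
\end{equation}
and $M_{t+1}(v)=4\Theta\rho_t+M_t(v)$ for $v\ne v_t$.
\end{lemma}
\begin{proof}
The incomes cancel because both players use the unit $\mu_t$. Suppose that $v_t$ has a second successor $u\ne v_{t+1}$, and let $d_i=q_{i,t}(v_{t+1})-q_{i,t}(u)$. Player~$i$ bids $\mu_t|d_i|/2$. The winner $j$ names a successor that she prefers, so $d_j=|d_j|\ge|d_{3-j}|$. Hence $d_1+d_2\ge0$. The formulas for $M_{t+1}$ are the sums of the players' updates.
\end{proof}

\subsubsection{The joint accounts are optimistic}

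Let $U_t:V\to\R$ be the unique solution of
\begin{equation}\label{eq:bellman}
U_t(v)=\max_{u\in\neig(v)}\big[C_t(v,u)+(1-\eta_t)U_t(u)\big].
\end{equation}
It exists because the right-hand side is a contraction in the maximum norm $\|\cdot\|$. Lem.~\ref{lem:energy}(b) gives
\begin{equation}\label{eq:size}
\eta_t\|U_t\|\le\|C_t\|\le\Theta t^{1/4}.
\end{equation}

\begin{lemma}\label{lem:discounted}
For all $t$, $v\in V$, and $y\in P$,
\[
\|U_{t+1}-U_t\|\le3\Theta\rho_t\qquad\text{and}\qquad\eta_tU_t(v)\ge\sum_i\lambda_{i,t}y_i-2n\Theta\rho_t.
\]
\end{lemma}
\begin{proof}
Comparing~\eqref{eq:bellman} for $t$ and $t+1$ gives
\[
\|U_{t+1}-U_t\|\le\|C_{t+1}-C_t\|+(\eta_t-\eta_{t+1})\|U_{t+1}\|+(1-\eta_t)\|U_{t+1}-U_t\|.
\]
The first term on the right is at most $2\Theta t^{-1/2}$, by Lem.~\ref{lem:energy}(b). By~\eqref{eq:size}, the second is at most $\frac38t^{-11/8}\cdot\Theta(2t)^{5/8}\le\Theta t^{-1/2}$. Thus $\|U_{t+1}-U_t\|\le3\Theta t^{-1/2}/\eta_t=3\Theta\rho_t$.

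For the second claim, every edge $(v,u)$ satisfies
\begin{equation}\label{eq:edge}
U_t(v)-U_t(u)\ge C_t(v,u)-\eta_tU_t(u).
\end{equation}
Summing~\eqref{eq:edge} around a cycle shows that $\eta_t\max U_t$ is at least the mean of $C_t$ on the cycle. By convexity, $\eta_t\max U_t\ge\sum_i\lambda_{i,t}y_i$. By~\eqref{eq:size}, the right-hand side of~\eqref{eq:edge} is at least $-2\Theta t^{1/4}$. Summing along a simple path from a minimizer of $U_t$ to a maximizer gives $\max U_t-\min U_t\le2n\Theta t^{1/4}$. The claim follows because $\eta_tt^{1/4}=\rho_t$.
\end{proof}

\begin{lemma}\label{lem:optimism}
$M_t(v)\ge U_t(v)$ for all $t\ge2$ and $v\in V$.
\end{lemma}
\begin{proof}
Let $D_t$ be the least non-negative number such that $M_t\ge U_t-D_t$ at all vertices. We claim that $M_{t+1}\ge U_t-D_t+4\Theta\rho_t$. At $v_t$ this follows by comparing~\eqref{eq:joint} with~\eqref{eq:bellman}, and at the other vertices it is immediate. By Lem.~\ref{lem:discounted},
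\begin{equation}\label{eq:deficit}
D_{t+1}\le\max\{0,\ D_t-\Theta\rho_t\}.
\end{equation}
Since $D_1\le\|U_1\|\le\Theta$ and $\rho_1=1$, we get $D_t=0$ for all $t\ge2$.
\end{proof}

We can now compare the generated play with an arbitrary mixture of cycles.

\begin{lemma}\label{lem:welfare}
For all $T$ and $y\in P$,
\[
\sum_{t\le T}\sum_i\lambda_{i,t}\,(c_{i,t}-y_i)\ge-7n\Theta\,T^{7/8}.
\]
\end{lemma}
\begin{proof}
Sum Lem.~\ref{lem:conserve} over the players and over $t\le T$. The incomes cancel. The reserves start at $0$, and they end non-negative by Lem.~\ref{lem:budget}. Hence
\[
\sum_{t\le T}\sum_i\lambda_{i,t}c_{i,t}\ge\sum_{t\le T}\big(\eta_tM_t(v_{t+1})-4n\Theta\rho_t\big).
\]
For $t\ge2$, Lems.~\ref{lem:discounted} and~\ref{lem:optimism} give $\eta_tM_t(v_{t+1})\ge\sum_i\lambda_{i,t}y_i-2n\Theta\rho_t$. This also holds for $t=1$, where the left side is $0$ and the right side is at most $\Theta-2n\Theta$. It remains to note that $6\sum_{t\le T}\rho_t\le\frac{48}{7}T^{7/8}$.
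\end{proof}

\subsubsection{The averages converge}

Write $\bar e_t=e_t/t$ for a player's average virtual energy, so that $\lambda_t=\theta/\bar e_t$.

\begin{lemma}\label{lem:log}
For every $T$ and every number $y>0$,
\[
T\log\frac{\bar e_{T+1}}{y}\ge\sum_{t\le T}\frac{c_t-y}{\bar e_t}-2\sqrt T.
\]
\end{lemma}
\begin{proof}
By Lem.~\ref{lem:energy}(c) and $r_t\ge0$,
\begin{align*}
t\log\bar e_{t+1}-(t-1)\log\bar e_t
&=\log\bar e_t+t\log\frac{e_{t+1}}{e_t}-t\log\Big(1+\frac1t\Big)\\
&\ge\log\bar e_t+\frac{c_t}{\bar e_t}-t^{-1/2}-1\\
&\ge\log y+\frac{c_t-y}{\bar e_t}-t^{-1/2}.
\end{align*}
The last step uses $\log(y/\bar e_t)\le y/\bar e_t-1$. Summing over $t\le T$ proves the lemma.
\end{proof}

This brings us to the main theorem.

\begin{theorem}\label{thm:main}
Let $\G$ be a strongly-connected binary game, and let each Player~$i$ follow the account strategy for $w_i$ with stake $\theta_i$. From every initial vertex, the averages
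\[
\Big(\frac1T\sum_{t\le T}w_1(v_t),\ \frac1T\sum_{t\le T}w_2(v_t)\Big)
\]
converge to the Nash point with bargaining powers $\theta_1,\theta_2$. The error is $O(T^{-1/16})$, with a constant that depends on $\G$ and on the stakes. The generated payoffs are Pareto-optimal.
\end{theorem}
\begin{proof}
Let $\bar S_T=(S_{i,T}/T)_i$ be the vector of average gains. It lies within $O(1/T)$ of $P$. By~\eqref{eq:tele}, we need to show that $\bar S_T=y^*+O(T^{-1/16})$.

Suppose first that the game is essential. For $i\in I$, put $z_i=\bar e_{i,T+1}/y_i^*$. Apply Lem.~\ref{lem:log} with $y=y_i^*$, multiply by $\theta_i/T$, and sum over $i\in I$. Then apply Lem.~\ref{lem:welfare} with $y=y^*$, where the terms of indifferent players vanish. We obtain
\[
\sum_{i\in I}\theta_i\log z_i\ge-7n\Theta T^{-1/8}-2\Theta T^{-1/2}.
\]
On the other hand, \eqref{eq:energy} and Thm.~\ref{thm:optimal} give $\bar e_{i,T+1}=\bar S_{i,T}+O(T^{-1/8})$. So~\eqref{eq:foc}, applied to a point of $P$ nearest to $\bar S_T$, gives
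\[
\sum_{i\in I}\theta_i(z_i-1)\le O(T^{-1/8}).
\]
Subtracting the two inequalities, we get $\sum_{i\in I}\theta_i(z_i-1-\log z_i)\le O(T^{-1/8})$. For all $z>0$ we have $\log z\le2(\sqrt z-1)$, and hence $z-1-\log z\ge(\sqrt z-1)^2$. Therefore $z_i=1+O(T^{-1/16})$, which proves the claim for $i\in I$. For $i\notin I$ we have $\bar S_{i,T}=y_i^*=0$.

Suppose now that the game is not essential. The cone generated by the polygon $P$ is closed. By Lem.~\ref{lem:inessential}, it meets the non-negative quadrant only in $0$. By compactness of its unit sphere, there is a $K$ such that $\|y\|\le K\max\{-y_1,-y_2\}$ for all $y\in P$. Thm.~\ref{thm:optimal} then gives $\bar S_T=O(T^{-1/8})$. In particular $0\in P$, and the Nash point is Pareto-optimal by Lem.~\ref{lem:inessential}.
\end{proof}

\begin{corollary}\label{cor:ptime}{\bf (Computing the payoffs).}
Given a strongly-connected binary game and rational stakes, the payoffs generated by two account strategies are rational and can be computed in polynomial time.
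\end{corollary}
\begin{proof}
The values and potentials are found by solving the linear system~\eqref{eq:pot}. The polygon $P$ is a linear image of the polytope of non-negative circulations of total mass $1$. So linear programming decides whether the game is essential, and it finds $y^*$ when $|I|\le1$. What remains is a two-player nonsymmetric Nash bargaining problem with rational powers and linear constraints. Vazirani~\cite{Vaz12} proves that such a problem has a rational solution that can be found in polynomial time.
\end{proof}

\begin{example}
In Ex.~\ref{ex:intro}, the point $(3,3)$ maximizes the sum of the payoffs and divides the surplus equally. So it is the Nash point for equal stakes.

Consider next the game between Blue and Orange in~\cite[Ex.~1]{AAE26}. It has three simple cycles, of lengths $3,3,2$ and total weights $(1,2)$, $(-1,-1)$, $(2,0)$. The uniform walk chooses them with probabilities $\frac14,\frac14,\frac12$, so the values are $(0.4,0.1)$. The Pareto-optimal points form the segment from $(\frac13,\frac23)$ to $(1,0)$. With the default stakes, the generated payoffs are $(0.4+0.5B^0_1,\ 0.1+0.5B^0_2)$. If $B^0_1$ is irrational, the generated path cannot be ultimately periodic, yet its payoffs have a closed form.
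\end{example}

A player can also {\em start} the account strategy in a later turn $t_0$. She sets $e_{t_0}=t_0$ and $m_{t_0}\equiv0$, and she chooses a positive stake of at most her current budget.

\begin{corollary}\label{cor:replace}{\bf (Replacing an agent).}
Thm.~\ref{thm:main} remains true if each Player~$i$ plays arbitrarily until some turn $t_i$ and then starts the account strategy for $w_i$. The constant in the error may depend on the prefix of the play.
\end{corollary}
\begin{proof}
Lems.~\ref{lem:energy} and~\ref{lem:budget} and the bound on $R_T$ hold with sums that begin at $t_i$. Their proofs use only that, in the first turn, the accounts are empty, the budget covers the stake, and the virtual energy equals the turn number. Inequality~\eqref{eq:deficit} holds once both players have started. Since $\sum_t\rho_t$ diverges, $M_t\ge U_t$ from some turn on. Beginning the sums at that turn adds only constants to Lems.~\ref{lem:welfare} and~\ref{lem:log}, and~\eqref{eq:energy} also changes by a constant. The proof of Thm.~\ref{thm:main} absorbs these constants.
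\end{proof}

\subsection{Efficient optimal strategies cannot always form an equilibrium}

A player who knows her competitor's weights may profit from running the account strategy on false weights. The following argument, in the spirit of Hurwicz~\cite{Hur72}, shows that no other rule avoids this.

\begin{proposition}\label{prop:ne}
Fix the graph of Ex.~\ref{ex:intro} and the initial budgets. Suppose that every weight function $w$ is assigned an optimal strategy $\sigma_i(w)$ for each Player~$i$, and that $\sigma_1(w_1)$ and $\sigma_2(w_2)$ always generate Pareto-optimal payoffs. Then for some $w_1,w_2$, one of the players can increase her payoff by changing her strategy.
\end{proposition}
\begin{proof}
We put weights only on the leaves, and we describe a weight function by the mean payoffs of the four cycles. Let $w_1=(1,0,0,0)$ and $w_2=(0,1,0,0)$. One player obtains at most $1/2$, and by symmetry we may assume that it is Player~$1$.

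Let $w_1'=w_1-3w_2$, whose value is $-1/2$. Let $(x_1,x_2)$ be the payoffs, with respect to $(w_1',w_2)$, that $\sigma_1(w_1')$ and $\sigma_2(w_2)$ generate. Every limit point of the averages lies in $\F$ and dominates $(x_1,x_2)$, so by Pareto optimality the averages converge. Here $\F$ is the triangle with corners $(1,0)$, $(-3,1)$, $(0,0)$, and so $x_1+4x_2=1$. With respect to $w_1$, the same play pays $x_1+3x_2=(3+x_1)/4\ge5/8$. Thus Player~$1$ profits from switching to $\sigma_1(w_1')$.
\end{proof}

\section{The Generated Play under Other Bidding Mechanisms}

For $p\in(0,1)$, let $\midr_pq=p\max q+(1-p)\min q$. Equation~\eqref{eq:pot} also has a solution with $\midr_p$ in place of $\midr$. Its constant, $\val^p$, is the value of the {\em random-turn game} in which the player moves with probability $p$ and an adversary moves otherwise. It is continuous in $p$ (see~\cite[Sec.~4]{AHZ19}).

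Suppose that each Player~$i$ is given a number $p_i\in(0,1)$. Define her gains, and then $P$ and the Nash point, using $\midr_{p_i}$ and $\val_i^{p_i}$. The proofs of Thms.~\ref{thm:optimal} and~\ref{thm:main} refer to the auction only through Lems.~\ref{lem:security} and~\ref{lem:auction}, and through the facts that a budget starts at $\theta$ or more and never exceeds $1$. The properties of $\midr$ that they use are shared by $\midr_p$: it is monotone and positively homogeneous, and it is negative on every non-zero function $q\le0$. So to treat another auction, it suffices to verify the two lemmas.

\subsection{Poorman and taxman bidding}

In {\em taxman bidding} with parameter $\chi\in[0,1]$, the winner pays a fraction $\chi$ of her bid to the other player and the rest to the bank. Richman bidding is the case $\chi=1$, and {\em poorman bidding} is the case $\chi=0$. We rescale the budgets after every turn so that they sum to $1$. The value of a player with initial budget $B$ is $\val^{\varphi(B)}$, where
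\[
\varphi(B)=\frac{\chi+(1-\chi)B}{1+\chi};
\]
see~\cite{AHI18} and~\cite[Thm.~8]{AHZ19}.

Player~$i$ chooses a stake $\theta_i\in(0,B^0_i)$ and sets $p_i=\varphi(B^0_i-\theta_i)$. She follows the account strategy, except that her bid is
\[
b=\frac{\xi}{1+\chi+(1-\chi)\xi},\qquad\text{where }\xi=\mu_t(\max q_t-\min q_t).
\]

\begin{theorem}\label{thm:taxman}
Under taxman bidding, this strategy guarantees Player~$i$ a payoff of at least $\val_i^{p_i}$ in every strongly-connected game. If the game is binary and both players follow it, then the averages converge to the Nash point with disagreement point $(\val_1^{p_1},\val_2^{p_2})$ and powers $\theta_1,\theta_2$. The generated payoffs are Pareto-optimal.
\end{theorem}
\begin{proof}
Consider a player with budget $B$. A winning bid $b$ changes her rescaled budget to
\[
\frac{B-b}{1-(1-\chi)b}=B-(1-\varphi(B))\,\xi
\qquad\text{or}\qquad
\frac{B+\chi b}{1-(1-\chi)b}=B+\varphi(B)\,\xi,
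\]
according to whether she wins or loses. Here $\xi=(1+\chi)b/(1-(1-\chi)b)$ is an increasing function of $b$, and it is the inverse of the map that defines the bid.

In Sec.~\ref{sec:account}, let $B-(B^0_i-\theta_i)$ play the role of the budget. It starts at $\theta_i$ and is at most $1$. Suppose that it is at least $\mu_t(\max q_t-\midr_{p_i}q_t)=(1-p_i)\xi$, where $\xi$ corresponds to her own bid. Then $\varphi(B)\ge p_i$. Winning therefore costs her at most $(1-p_i)\xi\le B$, which also shows that $b\le B$. Losing brings her at least $p_i\xi$. In both cases $q_t(v_{t+1})+\tau_t\ge\midr_{p_i}q_t$, so Lem.~\ref{lem:security} holds.

The changes in the two rescaled budgets cancel, and both bids are the same increasing function of $\max q_t-\min q_t$. So Lem.~\ref{lem:auction} holds with the same proof.
\end{proof}

With $\theta_i=\epsilon B^0_i$, the bargaining powers are proportional to the initial budgets, and the guarantees tend to the values as $\epsilon\to0$.

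\subsection{Arbitrary out-degree and many players}

With three successors, Lem.~\ref{lem:auction} fails for Richman bidding. If the valuations are $(1,0,0.9)$ and $(0,1,0.9)$, neither player names the third successor. We repair this by letting the players quote several prices, as in the mechanisms of~\cite{Dub77,PW02}. Our normalization of the offers is chosen to match the random-turn values.

\begin{definition}{\bf (Menu bidding).}
There are $k\ge2$ players, with positive initial budgets that sum to $1$ and positive {\em shares} $p_i$ that sum to $1$. At a vertex $v$, Player~$i$ submits offers $b_i:\neig(v)\to\R$ such that $\midr_{p_i}b_i=0$ and $\max b_i$ is at most her budget. The token moves to a successor $u$ that maximizes $\sum_ib_i(u)$. Each Player~$i$ pays $b_i(u)$, where a negative payment is received. The total $\sum_ib_i(u)$ is then handed to a player whose offer for $u$ was lowest.
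\end{definition}

For two players with equal shares, at a vertex with two successors, the offers of a player are $b$ and $-b$ for some $b\ge0$. The player with the larger $b$ gets her preferred successor, and her net payment to the other player is $b$. This is exactly Richman bidding.

Under menu bidding, the account strategy offers $b(u)=\mu_t(q_t(u)-\midr_{p_i}q_t)$. The definitions of essential games and of the Nash point apply verbatim to $k$ players.

\begin{theorem}\label{thm:menu}
Under menu bidding on any strongly-connected graph, the account strategy guarantees Player~$i$ a payoff of at least $\val_i^{p_i}$, whatever the other players do. Suppose that all players follow it, and that $k=2$ or the game is essential. Then the averages converge to the Nash point with disagreement point $(\val_i^{p_i})_i$ and powers $(\theta_i)_i$. The generated payoffs are Pareto-optimal.
\end{theorem}
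\begin{proof}
Consider arbitrary legal offers, and let $L_i=\max b_i-\min b_i$. Then $\max b_i=(1-p_i)L_i$ and $\min b_i=-p_iL_i$. Let $j$ maximize $L_j$. At a successor that maximizes $b_j$, the offers sum to at least
\[
(1-p_j)L_j-\sum_{i\ne j}p_iL_i\ge0.
\]
So the total that is handed back is non-negative, and the net payment of Player~$i$ is at most $b_i(v_{t+1})$. For the account strategy, this says that $q_t(v_{t+1})+\tau_t\ge\midr_{p_i}q_t$. Its largest offer is $\mu_t(\max q_t-\midr_{p_i}q_t)$. Thus Lem.~\ref{lem:security} holds.

If all players follow the strategy, then $\sum_ib_i$ and $\mu_t\sum_iq_{i,t}$ differ by a constant, and the net payments sum to $0$. Thus Lem.~\ref{lem:auction} holds. The proof of Thm.~\ref{thm:main} uses that there are two players only for games that are not essential.
\end{proof}

\begin{remark}
For two players with equal shares, the guarantee in Thm.~\ref{thm:menu} is the Richman value $\val_i$. It is still the best possible, because the competitor can follow the account strategy for $-w_i$, whose value is $-\val_i$. So for two players, menu bidding leaves the zero-sum values unchanged and yields the Nash point in every strongly-connected game.
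\end{remark}

\section{Discussion}

In strongly-connected binary bidding games, one bidding rule is optimal against an adversary and reaches the Nash bargaining solution against itself. Both properties rest on the conservation law of Lem.~\ref{lem:conserve}. For a single player, it shows that her accounts are covered by her budget. Summed over the players, it shows that optimistic accounts must be matched by actual rewards.

Several questions remain open. For out-degree three or more, our efficiency result needs menu bidding, and we do not know a comparably simple rule that is efficient with a single bid per turn. The proof also uses that the players discount their accounts at the same rate, so it does not cover agents who choose their schedules independently. We have not optimized the exponents, and the best possible trade-off between the loss against an adversary and the speed of convergence is unknown to us. Finally, planning applications often involve random transitions. For these, the conservation law would hold only in expectation.

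\end{document}
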